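# The Minimum Size of a Log-Ratio Shaping Reward for Language Model Query Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

A log-ratio shaping reward scores each token of a query by comparing a trainable language model with a reference model. RESHAPE learns such a reward by bilevel optimization, and its authors suggest that the trainable model can be much smaller than the policy. We determine how much smaller it can be. Let the KL coefficient be $\beta\le1$, and suppose that the reference knows $I$ nats about the correct query and lacks the remaining $H$. With a calibrated reference and no discounting, a reward model of any architecture must memorize all $I+H$ nats per question, to leading order. Measured instead by the rank of its prompt–response matrix, its least possible size is of order $\exp(I+\min\{1,2\beta\}H)$. Thus everything the reference knows must be learned again, and a better reference raises the minimum rank. We also obtain tight exponents for uncalibrated references and under discounting, and we show that changing the denominator of the reward removes the term $I$.

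## 1 Introduction

Query generation asks a language model to turn a request into an executable query. The natural training signal is a single bit at the end of the response. To obtain denser feedback, RESHAPE [1] adds the token-level log-ratio between a trainable language model $\pi_\theta$ and a reference $\pi_{\rm ref}$. A lower-level problem optimizes the policy under this reward, and an upper-level problem chooses $\theta$ to make that policy correct.

This design requires a second language model. Appendix B.3 of [1] suggests making it small, for example a 1B reward model for a 7B policy, because scoring is usually easier than generating. The suggestion is plausible: the policy starts from a reference that already knows the schema, so the reward model seems to need only a correction. We ask how small $\pi_\theta$ can be if the bilevel problem is still to have a good solution.

The answer depends on a detail of the formulation. The same reference appears in the reward with coefficient $1$ and in the KL penalty with coefficient $\beta$. For $\beta<1$, the first occurrence outweighs the second. Table 1 gives the consequences, where $\gamma$ is the discount factor, $T$ is the horizon, and $\beta_T=\beta\gamma^T$.

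**Table 1:** Size to leading order, for $\beta\le1$. The two middle rows are lower bounds for all tasks and are attained by some tasks.

| Model | Memory per question | Logarithm of rank |
|---|---|---|
| Policy | $I+H$ | $I+H$ |
| Reward model, arbitrary reference | $I+\beta_TH$ | $I+\beta_TH$ |
| Reward model, calibrated reference | $I+(1-\beta+\beta_T)H$ | $I+\min\{1,2\beta_T\}H$, if $\beta\le\frac12$ or $\gamma=1$ |
| Reward model, prompt-independent denominator, $\gamma=1$ | at most $H$ | at most $\min\{1,2\beta\}H$ |

**Contribution statement.** First, we prove the lower bounds of Table 1. They hold for every $\theta$, including a global optimum of the bilevel problem, and the memory bounds hold for every architecture. Second, we construct tasks and rewards that attain the bounds. For undiscounted calibrated tasks, the least rank has a phase transition at $\beta=1/2$. Third, we show that a different denominator removes the cost of relearning the reference, for every task.

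## 2 Related works

**Implicit rewards.** Log-ratio rewards appear in direct preference optimization [2] and in process reward models [3, 4]. Swamy et al. [5] attribute the value of reward modeling to verification being simpler than generation. The closest result to ours is by Razin et al. [6], who prove that a log-ratio reward can verify correctly while generating only a constant factor better than its reference. Their construction reweights the reference and has no size constraint. We find the size such a model needs. Dymetman [7] studies restrictions on the policy class, whereas we restrict the reward class.

**Powers and products of language models.** Geometric mixtures arise when the KL coefficient is changed at decoding time [8], and sequence-level powers are used for sharpening [9]. The $k$-th power of a structured probabilistic circuit of size $N$ has size $O(N^k)$ for integer $k$ [10]. For a uniform reference, that counting argument gives only the exponent $\beta$ in Table 1. Emulated fine-tuning [11] and proxy tuning [12] steer a large model by a ratio of two small ones. The denominator in Theorem 5 follows their idea.

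**Measures of size and proof techniques.** Storing random facts [13], low-rank language models [14], and calibration [15] are established models for studying language generation. For a uniform reference and $\gamma=1$, our rank exponent corresponds to the known bound $N^{\max\{1,p/2\}}$ on the total $\ell_p$ sensitivity of an $N$-dimensional space [16, 17]. The new difficulty is a reference that changes with the prompt. We use a standard rank inequality of the kind surveyed in [18] and the Poisson functional representation [19]. The constructions borrow from Bloom filters [20] and random binning [21].

## 3 Preliminaries

### 3.1 Token-level decision process

A state $s_t=(x,y_{0:t-1})$ consists of a prompt and a partial response, and an action is the next token $y_t$, for $0\le t\le T$. The correctness reward $r_{\rm corr}$ pays $R(x,y)\in\{0,1\}$ at the last token. For $\gamma\in(0,1]$ and $\beta>0$, the reward and lower-level policy of [1] are

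$$r_\theta(s_t,y_t)=r_{\rm corr}(s_t,y_t)+\gamma^{-t}\log\frac{\pi_\theta(y_t|s_t)}{\pi_{\rm ref}(y_t|s_t)},\tag{1}$$

$$\pi_{r_\theta}=\arg\max_\pi E^\pi\Big[\sum_{t=0}^T\gamma^t\Big(r_\theta(S_t,Y_t)-\beta\log\frac{\pi(Y_t|S_t)}{\pi_{\rm ref}(Y_t|S_t)}\Big)\Big].\tag{2}$$

The upper level maximizes the correctness of $\pi_{r_\theta}$ over $\theta$. We call $\pi_\theta$ the *reward model*. We write $\lambda=1/\beta$ and $\beta_t=\beta\gamma^t$. Logarithms are natural.

### 3.2 The reference enters with a negative exponent

For $\gamma=1$, the solution of (2) is

$$\pi_{r_\theta}(y|x)\propto e^{\lambda R(x,y)}\,\pi_\theta(y|x)^{\lambda}\,\pi_{\rm ref}(y|x)^{1-\lambda}.\tag{3}$$

At the value $\beta=0.05$ used in [1], the last exponent is $-19$. A response that the reference has learned to reject is therefore promoted unless the reward model also rejects it. This alone does not settle the question, because a small reward model might exploit the reversed preferences.

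## 4 Problem formulation

### 4.1 Tasks

A task has a finite set of prompts, a random prompt $X\sim\mathcal D$, and a set $\mathcal Y$ of $M\ge2$ responses of length $T+1$. Only tokens that continue some response are available. Each prompt has one correct response $y^*(x)$, and $Y^*=y^*(X)$ is uniform on $\mathcal Y$. Appendix A.8 treats equivalent queries. Language models give positive probability to every response.

The correctness of the reference and of the lower-level policy on $x$ are

$$\rho_x=\pi_{\rm ref}(y^*(x)|x),\qquad J_x=\pi_{r_\theta}(y^*(x)|x).$$

Fix a level $\rho\in[1/M,1/2]$, and put

$$I=\log(M\rho),\qquad H=\log(1/\rho).$$

A reference at this level beats guessing by $I$ nats and lacks $H$ nats. A prompt is *good* if $\rho_x\ge\rho$ and $J_x\ge1/2$. Table 1 concerns reward models for which nearly all prompts are good.

### 4.2 Two measures of size

**Memory.** Draw $X_1,\dots,X_n$ independently from $\mathcal D$. Question $i$ has correct response $y^*(X_i)$ and reference distribution $\pi_{\rm ref}(\cdot|X_i)$, but the reward model sees only the index $i$. Its knowledge must therefore reside in its weights, as with an ontology that is absent from the prompt.

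An architecture is any finite family $\{\pi_\theta(\cdot|i)\}_{\theta\in\Theta}$ fixed before the draw. Define

$$m=\frac1n\log|\Theta|,\qquad q=E\Big[\max_{\theta\in\Theta}\ \text{fraction of good questions}\Big].$$

A network with $P$ parameters of $w$ bits has $m\le Pw\log 2/n$.

**Rank.** Here the model sees the whole prompt, and $\operatorname{rank}(\pi_\theta)$ is the rank of the matrix $(\pi_\theta(y|x))_{x,y}$. A mixture of $N$ response distributions with prompt-dependent weights has rank at most $N$. So does a hidden Markov model with $N$ states.

A reward model with $K$ distinct rows $\pi_\theta(\cdot|x)$ has rank at most $K$. Storing one row index per question realizes it with $m=\log K$. Near point masses on the correct responses always suffice, so $K=M$ is always enough.

## 5 Theoretical analysis

We first express the reward model through the policy that it induces.

**Lemma 1 (inverse formula).** *Let*
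$$\tilde\pi(y|x)=\prod_{t=0}^T\pi_{r_\theta}(y_t|s_t)^{\gamma^t}\pi_{\rm ref}(y_t|s_t)^{1-\gamma^t}.$$
*Then $\sum_y\tilde\pi(y|x)\le1$ and $\tilde\pi(y^*(x)|x)\ge J_x\rho_x^{1-\gamma^T}$. For some $Z_x>0$,*
$$e^{\gamma^TR(x,y)}\pi_\theta(y|x)=Z_x\,\tilde\pi(y|x)^\beta\,\pi_{\rm ref}(y|x)^{1-\beta}.\tag{4}$$

**Theorem 1 (arbitrary reference).** *Let $\beta\le1$. On every prompt,*
$$\pi_\theta(y^*(x)|x)\ge e^{-1}J_x^{\beta}\rho_x^{1-\beta_T}.\tag{5}$$
*Moreover,*
$$\operatorname{rank}(\pi_\theta)\ge\frac Me\,E\big[J_X^\beta\rho_X^{1-\beta_T}\big],\qquad m\ge q\,(I+\beta_TH-2)-\log2 .$$

By (5), a successful reward model must itself generate at least as well as the reference, up to a constant factor. An undersized one is harmful. If $\rho_x\ge\rho$ for all $x$, every reward model of rank $N$ gives $E[J_X]\le eN/(M\rho^{1-\beta_T})$. Once $N<M\rho^{2-\beta_T}/e$, even the bilevel optimum is less correct than the reference.

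Theorem 1 is attained by a reference that identifies the correct response by giving it less probability than its neighbors. The next assumption excludes this behavior.

**Assumption 1 (calibration).** *For every value $g$ of $\pi_{\rm ref}(\cdot|X)$ and every $y$,*
$$\Pr\big(Y^*=y\mid\pi_{\rm ref}(\cdot|X)=g\big)=g(y).$$

The assumption holds whenever $\pi_{\rm ref}(\cdot|x)$ is the conditional law of $Y^*$ given some features of $x$. This is the population optimum of supervised fine-tuning on those features. They may reveal nothing about the answer or nearly everything.

**Theorem 2 (memory under calibration).** *Let $\beta\le1$ and suppose Assumption 1 holds. With $c=1/\beta+(1+\gamma^{-T})\log2$,*
$$m\ge q\,\big(I+(1-\beta+\beta_T)H-c\big)-\log2 .$$

For $\gamma=1$, this reads $m\ge q(\log M-1/\beta-\log4)-\log2$. To leading order, the reward model must store every answer in full. The allowance of $1/\beta$ nats comes from the correctness reward in (3).

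The rank bound needs one more step. A calibrated reference may rank many wrong responses above the correct one. The following lemma selects a representative prompt for each response so that, after one common reweighting, this never happens.

**Lemma 2 (monotone sample).** *Under Assumption 1, there are random prompts $x_a$ and positive random weights $w_a$, for $a\in\mathcal Y$, such that $x_a\sim\mathcal D(\cdot\mid Y^*=a)$ and*
$$G_{ab}:=\frac{w_b\,\pi_{\rm ref}(b|x_a)}{w_a\,\pi_{\rm ref}(a|x_a)}\le1\qquad\text{for all }a,b.$$
*For every $\alpha\in[0,1]$, they also satisfy $E\big[(\sum_bG_{ab})^{-\alpha}\mid x_a\big]\ge\frac25\rho_{x_a}^\alpha$.*

**Theorem 3 (rank under calibration).** *Let $\beta\le1$ and suppose Assumption 1 holds. With $\kappa=\max\{1,2\beta\}-2\beta_T$,*
$$\operatorname{rank}(\pi_\theta)\ge\frac M{19}\,E\big[J_X^{2\beta}\rho_X^{\kappa}\big].$$

A policy with constant correctness needs rank $\Omega(M)$ by Lemma 4 below. Let $\gamma=1$, and suppose a constant fraction of prompts are good. For $1/2\le\beta\le1$, the reward model saves only a constant factor over such a policy. For $\beta<1/2$, it saves at most a factor $O(\rho^{-(1-2\beta)})$, which is large only when the reference is poor.

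## 6 Constructions

**Theorem 4 (tightness).** *Let $\beta\le1$ and $0<\epsilon<1/2$. For each item below, there are a task, a reference, and a reward model with*
$$\Pr(\rho_X\ge\rho,\ J_X\ge1-\epsilon)\ge1-\epsilon.$$

1. *The reward model has $O(M\rho^{1-\beta_T})$ distinct rows.*
2. *The reference is calibrated, and the reward model has rank $O(M\rho^{\max\{0,1-2\beta_T\}})$.*
3. *The reference is calibrated, and the reward model has $O(M\rho^{\beta-\beta_T})$ distinct rows.*

*Items 1 and 2 hold for all $M\ge1/\rho$. Item 3 holds for infinitely many $M$ at each $\rho$, and for all $M\ge1/\rho$ if $\gamma=1$. The constants depend only on $\beta$, $\beta_T$, and $\epsilon$.*

Item 1 matches both bounds of Theorem 1, and item 3 matches Theorem 2. Item 2 matches Theorem 3 when $\beta\le1/2$ or $\gamma=1$. Its reward model checks one random checksum of the response, and the lower level amplifies this weak test.

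**Theorem 5 (changing the denominator).** *Let $\gamma=1$ and $0<\epsilon<1$. In (1) only, replace $\pi_{\rm ref}$ by a prompt-independent language model $\pi_0$. For every task and every reference,*
$$E\big[(1-J_X)\mathbf 1\{\rho_X\ge\rho\}\big]\le\epsilon$$
*is achieved by a reward model with at most $\lceil1/(\epsilon\rho)\rceil$ distinct rows. It is also achieved by one of rank $O_\beta((\epsilon\rho)^{-2\beta})$.*

These sizes do not depend on $M$, so the reward model now pays only for what the reference lacks. The resulting exponents in Table 1 cannot be improved in general. If $\pi_0$ and $\pi_{\rm ref}$ are uniform and $M=1/\rho$, the two rewards coincide and Theorems 2 and 3 apply.

**Remark on the threshold $\beta=1$.** For $\gamma=1$ and any $\beta>1$, the reference has a positive exponent in (3). A calibrated task with arbitrarily large $M$ can then be solved under (1) with at most $1/\rho$ rows (Appendix A.6).

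## 7 Conclusion

When a log-ratio reward shares its reference with a KL penalty of coefficient $\beta\le1$, the reward model must reproduce what that reference knows. Savings are possible only on the remaining information, at the rates in Table 1. The small reward model proposed in [1] should therefore be paired with a small denominator of its own.

## A Proof

### A.1 Preliminary results

**Lemma 3 ([22]; Lemma 3 of [1]).** *The solution of (2) is*
$$\pi_{r_\theta}(y_t|s_t)=\pi_{\rm ref}(y_t|s_t)\exp\Big(\frac{r_\theta(s_t,y_t)+\gamma V(s_{t+1})-V(s_t)}\beta\Big),$$
*where $V(s_{T+1})=0$ and $V(s_t)$ normalizes the distribution.*

**Lemma 4.** *(a) Every language model $\pi$ satisfies $\operatorname{rank}(\pi)\ge M\,E[\pi(Y^*|X)]$.*

*(b) Every real square matrix $F$ with nonzero rows satisfies*
$$\operatorname{rank}(F)\ge\sum_a\frac{F_{aa}^2}{\sum_bF_{ab}^2}.$$

*Proof.* (a) The matrix $P_{ab}=E[\pi(b|X)\mid Y^*=a]$ is stochastic and has rank at most $\operatorname{rank}(\pi)$. Its eigenvalues have modulus at most $1$, so its trace is at most its rank. The trace equals $M\,E[\pi(Y^*|X)]$.

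(b) Let $\Pi$ be the orthogonal projection onto the row space, and let $F_a$ be row $a$. Then $F_{aa}^2=\langle F_a,\Pi e_a\rangle^2\le\|F_a\|^2\Pi_{aa}$. Divide by $\|F_a\|^2$ and sum over $a$. □

**Lemma 5.** *Suppose that, for every fixed distribution $f$, the reward model $\pi_\theta(\cdot|x)\equiv f$ makes $X$ good with probability at most $e^{-z}$. Then $m\ge qz-\log2$.*

*Proof.* We may assume $z>0$. For fixed $\theta$, the indicators $\chi_i(\theta)$ that question $i$ is good are independent, and $E[e^{z\chi_i(\theta)}]\le2$. Jensen's inequality gives
$$e^{znq}\le E\Big[\max_\theta e^{z\sum_i\chi_i(\theta)}\Big]\le|\Theta|\,2^n.\qquad\square$$

A fixed distribution gives probability at least $1/2$ to at most two responses. Hence the same proof, with $z=\log(M/2)$, gives the memory entry for the policy in Table 1.

### A.2 Proof of Lemma 1 and Theorem 1

Fix $x$. For $t\le T$, let
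$$U(s_t)=e^{\gamma^tV(s_t)}\prod_{i<t}\frac{\pi_\theta(y_i|s_i)}{\pi_{\rm ref}(y_i|s_i)}.$$
At a complete response, let $U(y)=e^{\gamma^TR(x,y)}\pi_\theta(y|x)/\pi_{\rm ref}(y|x)$. Lemma 3 becomes

$$\frac{\pi_{r_\theta}(y_t|s_t)}{\pi_{\rm ref}(y_t|s_t)}=\Big(\frac{U(s_{t+1})}{U(s_t)}\Big)^{1/\beta_t},\qquad U(s_t)^{1/\beta_t}=\sum_{y_t}\pi_{\rm ref}(y_t|s_t)\,U(s_{t+1})^{1/\beta_t}.\tag{6}$$

In particular, $U(s_0)$ is nondecreasing in each $U(y)$. Telescoping gives

$$\prod_{t=0}^T\Big(\frac{\pi_{r_\theta}(y_t|s_t)}{\pi_{\rm ref}(y_t|s_t)}\Big)^{\beta_t}=\frac{U(y)}{U(s_0)}.\tag{7}$$

The left side is $(\tilde\pi(y|x)/\pi_{\rm ref}(y|x))^\beta$, which proves (4) with $Z_x=U(s_0)$.

By Hölder's inequality, each factor of $\tilde\pi$ sums to at most $1$ over $y_t$. Summing from the last token to the first gives $\sum_y\tilde\pi(y|x)\le1$. The bound at $y^*(x)$ follows from $\gamma^t\le1$ and $1-\gamma^t\le1-\gamma^T$. This proves Lemma 1.

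Now let $\beta\le1$ and sum (4) over $y$. The left side is at least $1$, and Hölder's inequality bounds the right side by $Z_x$. Thus $Z_x\ge1$, and (4) at $y^*(x)$ gives (5). Lemma 4(a) gives the rank bound.

For a fixed row $f$, (5) shows that a good prompt has $f(Y^*)\ge\rho^{1-\beta_T}/(2e)$. Since $E[f(Y^*)]=1/M$, this has probability at most
$$\frac{2e}{M\rho^{1-\beta_T}}\le e^{-(I+\beta_TH-2)}.$$
Lemma 5 gives the memory bound. □

### A.3 Proof of Theorem 2

Let $p$ be the law of the random distribution $\pi_{\rm ref}(\cdot|X)$. By calibration, the pair consisting of reference $g$ and correct response $a$ has probability $p(g)g(a)$. Hence $\sum_gp(g)g(a)=1/M$.

Fix a row $f$. Whether a prompt is good depends only on $(g,a)$; denote the indicator by $\chi(g,a)$. Put
$$u_a=M\sum_gp(g)g(a)\chi(g,a)\in[0,1],\qquad D=\sum_au_a .$$
The probability of a good prompt is $D/M$. We may assume $D>0$.

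**Step 1: few responses are good for a given $g$.** Let $\pi^0$ solve (2) for $f$ and $g$ with the correctness reward removed. It does not depend on $a$. Restoring the reward at $a$ multiplies $U(a)$ by $e^{\gamma^T}$ and does not decrease $U(s_0)$. If $\chi(g,a)=1$, then (7) gives
$$2^{-\beta}\le\prod_t\pi_{r_\theta}(a_t|s_t)^{\beta_t}\le e^{\gamma^T}\prod_t\pi^0(a_t|s_t)^{\beta_t}\le e^{\gamma^T}\pi^0(a)^{\beta_T}.$$
Thus $\pi^0(a)\ge1/C$, where $C=e^\lambda2^{\gamma^{-T}}$. It follows that $\sum_a\chi(g,a)\le C$.

**Step 2: a bound for each good pair.** Let $D_a=\sum_{b:f(b)\ge f(a)}u_b$. For a good pair $(g,a)$, apply (4), Hölder's inequality, and $\sum_bu_b\tilde\pi(b)\le1$:
$$D_af(a)\le\sum_bu_bf(b)\le Z\sum_b(u_b\tilde\pi(b))^\beta(u_bg(b))^{1-\beta}\le Z\langle u,g\rangle^{1-\beta}.$$
Lemma 1 also gives $f(a)\ge e^{-1}Z\,2^{-\beta}\rho^{\beta-\beta_T}g(a)^{1-\beta}$. Therefore
$$D_a\le e\,2^\beta\rho^{\beta_T-\beta}\Big(\frac{\langle u,g\rangle}{g(a)}\Big)^{1-\beta}.\tag{8}$$

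**Step 3: averaging.** Let $Q(g,a)=Mp(g)g(a)\chi(g,a)/D$. This is a probability distribution whose marginal on $a$ is $u_a/D$. By symmetry,
$$E_Q[D_a]=\frac1D\sum_{a,b}u_au_b\mathbf 1\{f(b)\ge f(a)\}\ge\frac D2 .$$
By Step 1 and $\sum_gp(g)\langle u,g\rangle=D/M$,
$$E_Q\Big[\frac{\langle u,g\rangle}{g(a)}\Big]=\frac MD\sum_gp(g)\langle u,g\rangle\sum_a\chi(g,a)\le C .$$
Average (8) and use the concavity of $z^{1-\beta}$:
$$D\le2e\,2^\beta C^{1-\beta}\rho^{\beta_T-\beta}\le e^\lambda2^{1+\gamma^{-T}}\rho^{\beta_T-\beta}=e^{c+(\beta-\beta_T)H}.$$
Lemma 5 now applies with $z=\log M-(\beta-\beta_T)H-c$. □

### A.4 Proof of Lemma 2

With $p$ as above, $W_a(g)=Mp(g)g(a)$ is the law of the reference distribution given $Y^*=a$. For each $g$ in the support of $p$, draw an independent standard exponential variable $\xi_g$. Use these same variables for every $a$, and set
$$w_a=\min_g\frac{\xi_g}{W_a(g)},\qquad g_a=\arg\min_g\frac{\xi_g}{W_a(g)}.$$
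Then $g_a\sim W_a$, the variable $w_a$ is standard exponential, and the two are independent. Using fresh randomness, draw $x_a$ from $\mathcal D$ conditioned on $Y^*=a$ and $\pi_{\rm ref}(\cdot|X)=g_a$. It has the required law and is independent of $w_a$.

By minimality,
$$w_b\le\frac{\xi_{g_a}}{W_b(g_a)}=w_a\frac{g_a(a)}{g_a(b)},$$
so $G_{ab}\le1$.

Condition on $x_a$ and on $w_a=z$. By memorylessness, the variables $\xi_g-zW_a(g)$ for $g\ne g_a$ are independent standard exponentials. The one for $g=g_a$ is zero. Hence, for $v\ge z$,
$$\Pr(w_b>v\mid x_a,w_a=z)\le\prod_ge^{-(vW_b(g)-zW_a(g))_+}\le e^{-(v-z)}.$$
It follows that $E[w_b\mid x_a,w_a]\le1+w_a$, and therefore
$$E\Big[\sum_bG_{ab}\Bigm|x_a,w_a\Big]\le\frac{1+w_a}{w_a\,\rho_{x_a}}.$$
Jensen's inequality and $\alpha\le1$ give
$$E\Big[\Big(\sum_bG_{ab}\Big)^{-\alpha}\Bigm|x_a\Big]\ge\rho_{x_a}^\alpha\int_0^\infty\frac{z\,e^{-z}}{1+z}\,dz .$$
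The integral is $0.4036\ldots>2/5$. □

### A.5 Proof of Theorem 3

Draw the sample of Lemma 2 and define
$$F_{ab}=e^{-\gamma^T\mathbf 1\{a=b\}}\,\tilde\pi(b|x_a)^\beta\,G_{ab}^{1-\beta}.$$
By (4), $F$ is obtained from $(\pi_\theta(b|x_a))_{a,b}$ by rescaling rows and columns. Thus $\operatorname{rank}(F)\le\operatorname{rank}(\pi_\theta)$.

Let $\alpha=\max\{0,1-2\beta\}$. We claim that $\sum_bF_{ab}^2\le(\sum_bG_{ab})^\alpha$. If $\beta\ge1/2$, then $F_{ab}^2\le\tilde\pi(b|x_a)$, which proves the claim. If $\beta<1/2$, then $G_{ab}\le1$ and Hölder's inequality give
$$\sum_bF_{ab}^2\le\sum_b\tilde\pi(b|x_a)^{2\beta}G_{ab}^{1-2\beta}\le\Big(\sum_bG_{ab}\Big)^{1-2\beta}.$$

Since $G_{aa}=1$, Lemma 1 gives $F_{aa}^2\ge e^{-2}J_{x_a}^{2\beta}\rho_{x_a}^{2\beta-2\beta_T}$. By Lemma 4(b), every realization of the sample satisfies
$$\operatorname{rank}(\pi_\theta)\ge e^{-2}\sum_aJ_{x_a}^{2\beta}\rho_{x_a}^{2\beta-2\beta_T}\Big(\sum_bG_{ab}\Big)^{-\alpha}.$$
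Take expectations and apply Lemma 2 to each term. The result follows because $Y^*$ is uniform, $2\beta-2\beta_T+\alpha=\kappa$, and $5e^2/2<19$. □

### A.6 Proof of Theorem 4

We describe reward models by nonnegative matrices with nonzero rows, up to row normalization. Adding a small constant to all entries makes them positive. This creates no additional distinct rows and raises the rank by at most one. For a fixed positive reference, (6) shows that the response law is continuous as this constant tends to zero. Strict inequalities are therefore preserved.

We bound the *error odds* $(1-J_x)/J_x$. For items 1 and 2, let the responses differ only in their last token, and put $\ell=1/\beta_T\ge1$. By (6),
$$\pi_{r_\theta}\propto e^{\lambda R}\pi_\theta^{\ell}\pi_{\rm ref}^{1-\ell}.$$
When $\gamma=1$, this formula holds for any tokenization.

**Item 1.** Let $B=\max\{1,\lfloor\epsilon\rho^{\beta_T-1}/4\rfloor\}\le M$. Split $\mathcal Y$ into $\lceil M/B\rceil$ blocks of size at most $B$, and use one prompt per response.

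The reference gives probability $\rho$ to the correct response and $1/(4B)$ to each other member of its block. It spreads the remaining mass evenly over all wrong responses. The reward model is uniform on the block of the correct response.

The error odds are zero if $B=1$. Otherwise they are at most
$$(B-1)(4B\rho)^{\ell-1}<(4B)^\ell\rho^{\ell-1}\le\epsilon.$$
The number of rows is at most $2M/B\le16M\rho^{1-\beta_T}/\epsilon$.

**Item 2.** Let $B=\lfloor1/(2\rho)\rfloor$. Split $\mathcal Y$ into $L=\lceil M/B\rceil\le8M\rho$ blocks of size at most $B$.

A prompt is a pair $(z,a)$, where $a$ is the uniformly random correct response. With probability $1-\tau$, the feature $z$ is the block of $a$; otherwise it is a uniformly random block. The reference is the conditional law of $a$ given $z$. It is calibrated, positive, and constant on each block. For small $\tau<\epsilon$, we have $\rho_x\ge\rho$ whenever $a$ lies in block $z$.

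If $\beta_T\ge1/2$, use point masses, which have rank $M$. Otherwise, let $k=\lceil\ell(24B/\epsilon)^{1/\ell}\rceil$. For two words in $\{1,\dots,k\}^k$, let $A$ count the positions at which they agree. For independent uniform words, $A$ is binomial with parameters $k$ and $1/k$, so
$$E[A^\ell]\le(\ell/e)^\ell E[e^A]\le(\ell/e)^\ell e^{e-1}<6\ell^\ell.\tag{9}$$

Draw $2B$ words. In some realization, the average over $a$ of $\sum_{b\ne a}A(a,b)^\ell$ is below $12B\ell^\ell$. At least $B$ words then have this sum below $24B\ell^\ell$. Use them to label the members of each block distinctly.

Set $\pi_\theta(b|z,a)\propto A(a,b)$ for $b$ in the block of $a$, and zero elsewhere. The agreement matrix is a sum of $k^2$ rank-one matrices, one for each position and symbol. The rank is thus at most $Lk^2=O(M\rho^{1-2\beta_T})$. Since $A(a,a)=k$, the error odds are below $24B\ell^\ell/k^\ell\le\epsilon$.

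**Item 3.** Let $B=\lfloor1/(2\rho)\rfloor$, $\tau=\epsilon/2$, and $d=\lfloor\tau B^{\beta-\beta_T}\rfloor$. If $d\le1$, then $\rho^{\beta-\beta_T}$ is bounded below by a constant, and point masses on the task of item 2 suffice. This covers $\gamma=1$.

Suppose $d\ge2$, and take any integer $P\ge Bd$. A response has first token $(h,v)\in\{0,\dots,d-1\}\times\mathbb Z_P$, forced middle tokens, and last token $j\in\{0,\dots,B-1\}$. Thus $M=dPB$. Group responses by $(j,\ v-jh\bmod P)$. Each group has $d$ members with distinct first tokens. The reward model is uniform on the group of the correct response, so it has $M/d=O(M\rho^{\beta-\beta_T})$ rows.

For a first token $z$, call the $B$ responses beginning with $z$ *candidates*. Call the other $B(d-1)$ members of their groups *decoys*. The decoys have distinct first tokens, because $0<|(j-j')(h-h')|<P$ whenever both factors are nonzero.

Let $g_z$ spread mass $1-\tau$ evenly over the candidates and mass $\tau$ evenly over the decoys. Then mix it with the uniform law, with a small weight $\eta$. Draw $z$ uniformly and $a\sim g_z$. The prompt is $(z,a)$, its correct response is $a$, and its reference is $g_z$. This reference is calibrated. Each response is a candidate once and a decoy $d-1$ times, so $a$ is uniform.

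By (6), the policy gives a group member with first token $i$ and last token $j$ a weight proportional to
$$e^{\lambda\gamma^TR}\,g_z(i)^{1-\lambda}\,g_z(j|i)^{\gamma^T-\lambda}.$$
Suppose $a$ is a candidate. Its weight is at least $B^{\lambda-\gamma^T}$. As $\eta\to0$, the weight of each other group member tends to $(B(d-1)/\tau)^{\lambda-1}$. The limiting error odds are therefore at most
$$d^\lambda\tau^{1-\lambda}B^{\gamma^T-1}\le\tau.$$
In the same limit, $a$ is a candidate with probability $1-\tau$, and then $\rho_x=(1-\tau)/B>\rho$. A sufficiently small $\eta$ proves the claim. □

**The case $\beta>1$, $\gamma=1$.** Use the task of item 2 and number the members of each block. Let the reward model be uniform on all responses having the same number as $a$. It has at most $B$ rows. Since $1-\lambda>0$, (3) gives $J_x\to1$ as $\tau\to0$ whenever $a$ lies in block $z$.

### A.7 Proof of Theorem 5

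The lower-level policy is now proportional to $e^{\lambda R}\pi_{\rm ref}\,(\pi_\theta/\pi_0)^\lambda$. Take $\pi_\theta(b|x)\propto\pi_0(b)A(y^*(x),b)$ for a random nonnegative matrix $A$ with positive diagonal. Suppose that
$$E\big[(A(a,b)/A(a,a))^\lambda\big]\le\epsilon\rho\qquad\text{for all }a\ne b.\tag{10}$$
On a prompt with $\rho_x\ge\rho$, the expected error odds are then at most $e^{-\lambda}\epsilon<\epsilon$. After averaging over prompts, some realization of $A$ satisfies the required bound.

Two choices satisfy (10).

- Let $A(a,b)=\mathbf 1\{h(a)=h(b)\}$ for a uniformly random map $h$ into $\lceil1/(\epsilon\rho)\rceil$ labels. This gives the bound on rows.
- Let $A$ be the agreement matrix of independent uniform words in $\{1,\dots,k\}^k$, with $k=\lceil\lambda(6/(\epsilon\rho))^\beta\rceil$. Inequality (9) with $\ell=\lambda$ gives (10), and the rank is at most $k^2$.

Positivity is restored as in Appendix A.6. □

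### A.8 Equivalent queries

Let $\gamma=1$. Replace each response $b$ by a class $C_b$ of equivalent queries, all of which count as correct when $b$ does. Suppose $\pi_{\rm ref}(y|x)=g_x(b)\nu_b(y)$ for $y\in C_b$, where $g_x$ is calibrated for the class and $\nu_b$ is a fixed positive distribution on $C_b$. Then Theorems 2 and 3 remain valid, with $\rho_x$ and $J_x$ denoting class probabilities.

Indeed, define
$$f_x(b)=\Big(\sum_{y\in C_b}\pi_\theta(y|x)^\lambda\nu_b(y)^{1-\lambda}\Big)^\beta.$$
By (3), the law of the generated class is that of the single-response problem with reward row proportional to $f_x$. This proves Theorem 2.

For Theorem 3, draw the prompts $x_b$ of Lemma 2. Combine the columns in $C_b$ with weights
$$\Big(\frac{\pi_\theta(y|x_b)}{\nu_b(y)f_{x_b}(b)}\Big)^{\lambda-1}.$$
This does not increase the rank. By Hölder's inequality, the entry in row $x_a$ and column $b$ lies in $[0,f_{x_a}(b)]$, and it equals $f_{x_a}(a)$ when $b=a$. Appendix A.5 uses only the diagonal entries and upper bounds on the other entries, so it applies unchanged.

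## B Limitations

The results concern exact solutions of the lower-level problem with equally likely answers. They do not describe a short training run, and they do not contradict the experiments of [1]. Rank is not the parameter count of a transformer; only the memory bounds apply directly to parameter counts.

At $\beta=0.05$, the constant in Theorem 2 exceeds $20$ nats, so Theorem 1 is the stronger bound when $H$ is small. The discounted constructions use vocabularies that grow with $M$. For calibrated references with both $\gamma<1$ and $1/2<\beta<1$, our rank bounds need not match, and we leave that exponent open.
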